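# Near-Minimax Total Variation Regression on Every Graph with Cluster Specialists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression against the functions of bounded total variation on a weighted $n$-vertex graph. Matching upper and lower bounds have been available for particular families, such as grids and bounded-degree trees. We determine the rate on every graph and at every radius, up to a factor $O(\log n)$, both for online prediction with adversarial labels and for Gaussian denoising. The rate is a packing number: the largest number of disjoint vertex sets whose isoperimetric ratios fit within the variation budget. We show that every graph can be linearized so that cluster specialists on the resulting line have expected regret within $O(\log^2 n)$ of minimax, using $O(\log n)$ time per trial after polynomial preprocessing. The lemma behind this linearization also gives a deterministic polynomial-time learner within $O(\log n)$ of minimax. It shows, too, that the constrained graph fused lasso is within $O(\log n)$ of minimax on every graph.

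## 1 Introduction

We are concerned with predicting real-valued labels on the vertices of a graph. The game is as follows. `Nature` shows the `learner` a weighted graph $\mathcal G$ on $n$ vertices. On trial $t=1,\dots,n$, `Nature` picks a vertex $v_t$ that it has not picked before, the `learner` predicts $\hat y_t\in[0,1]$, and `Nature` reveals $y_t\in[0,1]$. The labels are arbitrary. The `learner` is judged by its regret against the functions of total variation at most $C$,
$$\mathrm{Reg}(C):=\sum_{t}(\hat y_t-y_t)^2-\min_{\mathrm{TV}(f)\le C}\sum_t (f(v_t)-y_t)^2 .$$
The batch counterpart is *total variation denoising*. There we observe $y=f+\sigma\xi$, with $\mathrm{TV}(f)\le C$ and $\xi$ standard Gaussian, and we want an estimate $\hat f$ of small risk $\mathbb E\|\hat f-f\|^2$.

As an example, take noisy pollution readings on a road network. The network resembles a grid in the city and a tree in the countryside. Optimal rates are known for each of these shapes, and they differ polynomially. To our knowledge, three questions have remained open for a general graph. Which property of the graph determines the rate? Can an efficient algorithm attain it? Does the standard estimator, the graph fused lasso, attain it? We answer all three up to a factor $O(\log n)$.

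Section 2 reviews earlier work. Section 3 introduces the packing number, states the lower bound, and gives the algorithms. Section 4 evaluates the rate on examples, and Section 5 says what remains open. The proofs are in the appendices.

### 1.1 Notation

The graph $\mathcal G=(V,E,w)$ is simple and connected, with $n\ge2$ vertices and positive edge weights. For an edge $e=(u,v)$ put $(Df)_e:=w_e(f(u)-f(v))$, and let $\mathrm{TV}(f):=\|Df\|_1$. The norm $\|\cdot\|$ is Euclidean and is not normalized by $n$. For nonempty $S\subseteq V$ let
$$\mathrm{cut}(S):=\mathrm{TV}(\mathbf 1_S),\qquad \varphi(S):=\mathrm{cut}(S)/\sqrt{|S|}.$$
For a pseudometric $d$ on $V$ let $\mathrm{vol}(d):=\sum_{e=(u,v)}w_e\,d(u,v)$. Balls are open, $B(x,r):=\{v:d(x,v)<r\}$, and $b(x,r):=|B(x,r)|$. We take $C>0$. All hidden constants are absolute, and running times count operations on real numbers.

## 2 Related Work

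Take $\sigma=1$ and unit weights, and ignore lower-order terms. On a path the minimax risk is of order $n^{1/3}C^{2/3}$ [6, 14]. Padilla, Sharpnack, Scott and Tibshirani [17] showed that this upper bound holds on every connected graph and is tight on bounded-degree trees. It can be far from tight elsewhere. On the square grid, Hütter and Rigollet [11] proved the bound $O(C\log n)$, and Sadhanala, Wang and Tibshirani [22] matched it up to logarithms.

For general graphs there are upper bounds in terms of the pseudoinverse of $D$ [11, 25], or under incoherence of the Laplacian eigenvectors [25]. They do not come with matching lower bounds. Fan and Guan [7] obtain minimax results for piecewise constant signals, with edges weighted by effective resistance. Neykov [16] expresses the minimax risk over a convex set through its local metric entropy. That formula does not evaluate the entropy of a given graph, and its estimator is not efficient.

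### 2.1 Online Regression

Our protocol is the fixed-design protocol of Kotłowski, Koolen and Malek [12], who study monotone functions on a line. Rakhlin and Sridharan [21] give non-constructive regret bounds for general classes. For total variation, efficient near-optimal algorithms are known on a path visited in order [1], and on lattices with stochastic noise [4]. The second of these uses specialists on dyadic rectangles. We know of no such result for an arbitrary graph.

### 2.2 Spines and Cluster Specialists

Our starting point is the method of Herbster and Robinson [10] for predicting switching binary labelings. Following [2, 9], they draw a random spanning tree and list its vertices in depth-first order, which gives a line called the *spine*. They then combine *specialists* [8], each of which predicts only on one interval of the spine. If only dyadic intervals are used, a trial takes $O(\log n)$ time. Spanning trees are used for related statistical purposes in [17, 23].

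We keep this design but need a different tree. To see why, join two cliques of size $n/2$ by an $n^{1/4}$-regular bipartite graph. Let $f$ equal $n^{-1/4}$ on one clique and $0$ on the other, so that $\mathrm{TV}(f)\le n$. Approximating $f$ by a constant costs order $n^{1/2}$. Every edge has effective resistance at least $1/n$, so a uniform spanning tree crosses between the cliques $\Omega(n^{1/4})$ times in expectation. Yet the minimax regret at radius $n$ is only $O(\log n)$, as Section 4 shows. Our trees are therefore built from nets in suitable metrics, and they need not be subgraphs of $\mathcal G$.

Several other tools are borrowed. The passage from metrics to a distribution over trees follows Räcke [19]. Our nets resemble those of Mettu and Plaxton [15]. The rounding in Appendix E is Maurey's argument [18]. Appendix F uses the isotropy of spectral embeddings as in [13], and treats low frequencies separately as in [25]. Tree cut sparsifiers [20] offer another way to reduce a graph to a tree, at a polylogarithmic loss. Our main new tool, Lemma 3, loses only a constant.

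## 3 Regression with Specialists

The following quantity governs both problems.

**Definition.** The *packing number* $K(C)$ is the largest $k$ for which there are disjoint nonempty sets $S_1,\dots,S_k\subseteq V$ with $\sum_i\varphi(S_i)\le C$.

Since $\varphi(V)=0$, we have $1\le K(C)\le n$. A bump of height $|S|^{-1/2}$ on $S$ is at the limit of detection in unit noise, and its total variation is $\varphi(S)$. So $K(C)$ counts how many such bumps `Nature` can afford.

**Theorem 1.** *On every graph, every learner, randomized or not, has $\mathbb E\,\mathrm{Reg}(C)\ge K(C)/128$ on some sequence fixed in advance. Every estimator has risk at least $\sigma^2K(C/\sigma)/128$ at some $f$ with $\mathrm{TV}(f)\le C$.*

To match this bound we use Algorithm 1. A specialist is a set $I\subseteq V$. It abstains outside $I$, and inside $I$ it predicts the mean of the labels it has seen.

> **Algorithm 1: Cluster Specialists for Square Loss**
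>
> **Input:** a family $\mathcal E$ of subsets that covers $V$.
>
> **Initialize:** $\omega_I\gets1$ and $m_I\gets0$ for all $I\in\mathcal E$.
>
> **For** $t=1,\dots,n$:
>
> 1. Receive $v_t$, and set $\mathcal A_t:=\{I\in\mathcal E:v_t\in I\}$.
> 2. Predict $\hat y_t\gets\sum_{I\in\mathcal A_t}\omega_Im_I\big/\sum_{I\in\mathcal A_t}\omega_I$, and receive $y_t$.
> 3. For each $I\in\mathcal A_t$, multiply $\omega_I$ by $\exp\big(\tfrac12(\hat y_t-y_t)^2-\tfrac12(m_I-y_t)^2\big)$. Then set $m_I$ to the mean of the labels seen in $I$.

Its guarantee is standard.

**Proposition 2.** *Suppose that $V$ is partitioned into $s$ members of $\mathcal E$ and that $g:V\to\mathbb R$ is constant on each of them. Then*
$$\sum_t(\hat y_t-y_t)^2\le\sum_t(g(v_t)-y_t)^2+s\,(1+\ln n+2\ln|\mathcal E|).$$

The difficulty is to choose a small family $\mathcal E$ that serves every $f$ of small total variation.

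### 3.1 Choosing the Spine

For a pseudometric $d$, define the *critical radius*
$$r(x):=\max\{r>0:r^2\,b(x,r)\le1\}.$$
The maximum exists because $b(x,\cdot)$ is nondecreasing and left-continuous. At this radius, the squared bias of averaging a Lipschitz function over a ball balances the variance. The next lemma says that if local averaging is inaccurate in any metric, then the graph has a large packing.

**Lemma 3.** *For every pseudometric $d$ on $V$,*
$$\sum_{x\in V}r(x)^2\le288\,K(\mathrm{vol}(d)).$$
*Moreover, one can find in polynomial time a set $Z\subseteq V$ with*
$$|Z|\le8K(\mathrm{vol}(d))\qquad\text{and}\qquad\sum_x d(x,Z)^2\le c_0K(\mathrm{vol}(d)),$$
*where $c_0=36\cdot288$.*

A *hierarchy* $H$ is a rooted forest with leaf set $V$ in which every node $u$ carries an *anchor* $z_u\in V$. Each leaf is its own anchor. Let $I_u$ be the set of leaves below $u$. The *spine* of $H$ lists the leaves in depth-first order, so every $I_u$ is an interval of it. For a non-root node put $\Delta_u:=f(z_u)-f(z_{\mathrm{parent}(u)})$. Telescoping along root-to-leaf paths gives
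$$f=\sum_{u\text{ root}}f(z_u)\mathbf 1_{I_u}+\sum_{u\text{ non-root}}\Delta_u\mathbf 1_{I_u}.\tag{1}$$
We measure the second sum by
$$\|f\|_H:=\sum_{u\text{ non-root}}|\Delta_u|\sqrt{|I_u|}.$$
This seminorm takes the place that the cut-size of the spine has in [10].

**Proposition 4.** *Given $\mathcal G$ and $C$, one can compute in polynomial time a distribution on $O(|E|\log n)$ hierarchies, each with at most $8K(C)$ roots, such that*
$$\mathbb E\|f\|_H=O(K(C)\log n)\qquad\text{for every $f$ with }\mathrm{TV}(f)\le C.$$

We use these spines with analogues of the two bases of [10].

**Basis $\mathcal F$.** Take all intervals of all the spines in the support of the distribution. There are polynomially many.

**Basis $\mathcal B$.** Draw one hierarchy, and take the $2n-1$ intervals obtained by recursively halving its spine. Each vertex lies in $O(\log n)$ of them.

**Theorem 5.** *On every graph, Algorithm 1 has the following guarantees.*

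1. *With basis $\mathcal F$ it is deterministic, runs in polynomial time, and has $\mathrm{Reg}(C)=O(K(C)\log^{3/2}n)$ on every sequence.*
2. *With basis $\mathcal B$ it uses $O(n)$ memory and $O(\log n)$ time per trial, and has $\mathbb E\,\mathrm{Reg}(C)=O(K(C)\log^2n)$ on every sequence fixed in advance.*

Neither variant needs to know $K(C)$. On an unweighted graph the radius $C$ need not be known either. Pooling $O(\log n)$ bases gives the same bounds for all $C$ at once, and the time per trial for $\mathcal B$ becomes $O(\log^2n)$; see Appendix E.

### 3.2 A Single Logarithm

A hierarchy pays for each of its $O(\log n)$ levels separately. If we give up the fast updates, we can replace the levels by orthogonal frequency bands, whose costs add in squares. Applying Lemma 3 to spectral embeddings gives the following substitute for (1).

**Proposition 6.** *Given $\mathcal G$ and $C$, one can compute in polynomial time an orthogonal projection $\Pi$ of rank $O(K(C))$ and a matrix $A$ with columns $(a_e)_{e\in E}$ such that*
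$$I=\Pi+AD,\qquad\Pi A=0,\qquad C\max_e\|a_e\|=O\big(K(C)\sqrt{\log n}\big).$$

**Theorem 7.** *On every graph, and for all $C,\sigma>0$:*

1. *A deterministic polynomial-time learner has $\mathrm{Reg}(C)=O(K(C)\log n)$ on every sequence.*
2. *The graph fused lasso $\hat f:=\operatorname{argmin}_{\mathrm{TV}(g)\le C}\|y-g\|$ has risk $O(\sigma^2K(C/\sigma)\log n)$ whenever $\mathrm{TV}(f)\le C$.*

Together with Theorem 1, this answers the three questions of the introduction.

**Corollary 8.** *On every graph, the minimax regret is $K(C)$ and the minimax risk is $\sigma^2K(C/\sigma)$, each up to a factor $O(\log n)$. Both are attained to within that factor in polynomial time, the second by the graph fused lasso.*

## 4 Examples

The examples have unit weights.

**Isoperimetric dimension.** Suppose that $\mathrm{cut}(S)\ge\kappa|S|^{1-1/\nu}$ whenever $|S|\le n/2$, where $1\le\nu\le2$. At most one set in a packing has more than $n/2$ vertices. Jensen's inequality applied to the others gives
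$$K(C)\le1+(C/\kappa)^{2\nu/(\nu+2)}\,n^{(2-\nu)/(\nu+2)}.$$
The case $\nu=1$ covers all connected graphs and recovers the rate of [17] up to a logarithm. The case $\nu=2$ shows that the $C\log n$ bound of [11] for the square grid follows from its isoperimetric inequality alone.

**Strips.** On the $a\times b$ grid with $a\le b$,
$$K(C)\asymp\min\{n,\ 1+C+n^{1/3}(C/a)^{2/3}\}.$$
For the lower bound, pack either single vertices or full-width slabs. For the upper bound, use $\mathrm{cut}(S)=\Omega(\min\{a,\sqrt{|S|}\})$ for $|S|\le n/2$, and argue as above for each of the two kinds of set.

**Two cliques.** In the graph of Section 2.2, every set with $|S|\le n/4$ has $\varphi(S)\ge n/4$. At most three disjoint sets are larger than this. Hence $K(n)\le7$.

## 5 Conclusion

One packing number determines the difficulty of total variation regression on any graph, and cluster specialists on a suitable spine nearly attain it in logarithmic time per trial.

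We have not determined the rates to within a constant, and $K$ alone cannot do so. Online, the factor $\log n$ in Theorem 7 is necessary: for small $C$ we have $K(C)=1$, while competing with constants already costs $\Omega(\log n)$ [24]. In denoising, a factor $\sqrt{\log n}$ is necessary. On a star with $C=\sqrt n$ and $\sigma=1$ we have $K(C)\le C+1$, but the class contains an $\ell_1$ ball whose minimax risk is of order $C\sqrt{\log n}$ [5]. We do not know whether $\sqrt{\log n}$ always suffices for denoising. It would also be useful to compute our spines in nearly linear time.

# Appendix

## A Proof of Theorem 1

Let $S_1,\dots,S_k$ attain $k=K(C)$, and put $\delta_i:=1/(8\sqrt{|S_i|})$. Draw independent uniform signs $\epsilon_i$, and set
$$f:=\tfrac12+\sum_i\epsilon_i\delta_i\mathbf 1_{S_i}.$$
Then $\mathrm{TV}(f)\le C/8$. Present the vertices in any fixed order, with independent labels $y_t\sim\mathrm{Bernoulli}(f(v_t))$. Using $f$ as the comparator, the expected regret is at least $\sum_t\mathbb E(\hat y_t-f(v_t))^2$.

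Fix $i$ and condition on the other signs. Let $P_+$ and $P_-$ be the laws of the labels given $\epsilon_i=\pm1$. Then
$$\mathrm{KL}(P_+\|P_-)\le|S_i|\,\frac{4\delta_i^2}{1/4-\delta_i^2}\le\frac12 ,$$
so Pinsker's inequality gives $\int\min(dP_+,dP_-)\ge1/2$. For every real $a$ we have $\frac12(a-\delta_i)^2+\frac12(a+\delta_i)^2\ge\delta_i^2$. Hence any prediction of $f(v)$ at a vertex $v\in S_i$ has mean squared error at least $\delta_i^2/2$. Summing over $v\in S_i$ and over $i$ gives $k/128$.

For denoising, rescale so that $\sigma=1$ and use the same prior. The divergence is now $|S_i|(2\delta_i)^2/2=1/32$, and the rest of the argument is unchanged. ∎

## B Proof of Proposition 2

For $y\in[0,1]$, the function $m\mapsto e^{-(m-y)^2/2}$ is concave on $[0,1]$. By Jensen's inequality, step 3 does not increase $\sum_{I\in\mathcal A_t}\omega_I$. So every weight stays at most $|\mathcal E|$. Taking logarithms, the learner's loss on $I$ exceeds that of specialist $I$ by at most $2\ln|\mathcal E|$.

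When the $j$-th label $y$ in $I$ arrives, the specialist loses $(y-m_I)^2$. The total loss of the best constant on $I$ increases by $(1-1/j)(y-m_I)^2$. The specialist's regret against the best constant is therefore at most $\sum_{j\le n}1/j\le1+\ln n$. Add the two bounds and sum over the partition. ∎

## C Proof of Lemma 3

We first record two ways to bound $K$ from below.

**Lemma 9.** *Let $S_i$ be disjoint nonempty sets, let $\alpha_i\in[0,1]$, and let $\beta\ge1$ and $C\ge 0$. If $\sum_i\alpha_i\varphi(S_i)\le\beta C$, then $\sum_i\alpha_i\le2\beta K(C)$. In particular,*
$$K(\beta C)\le2\beta K(C).\tag{2}$$

*Proof.* Let $k:=\lfloor\sum_i\alpha_i/\beta\rfloor$. The weights $\alpha_i/\beta$ lie in $[0,1]$ and sum to at least $k$. So the $k$ smallest values of $\varphi(S_i)$ sum to at most $\sum_i(\alpha_i/\beta)\varphi(S_i)\le C$. Thus $k\le K(C)$, and $\sum_i\alpha_i/\beta<k+1\le2K(C)$. ∎

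**Lemma 10.** *Let $h_i\ge0$ be functions with disjoint supports, each $1$-Lipschitz for $d$. Let $\beta\ge1$ and $0<\alpha_i\le\min\{1,\beta\|h_i\|\}$. Then $\sum_i\alpha_i\le4\beta K(\mathrm{vol}(d))$.*

*Proof.* The coarea formula and the triangle inequality give
$$\mathrm{TV}(h_i)=\int_0^{\max h_i}\mathrm{cut}(\{h_i>s\})\,ds,\qquad\|h_i\|\le\int_0^{\max h_i}\sqrt{|\{h_i>s\}|}\,ds .$$
So some nonempty level set $S_i$ of $h_i$ satisfies $\varphi(S_i)\|h_i\|\le\mathrm{TV}(h_i)$. These sets are disjoint. Each edge meets at most two supports, so $\sum_i\mathrm{TV}(h_i)\le2\,\mathrm{vol}(d)$. Hence $\sum_i\alpha_i\varphi(S_i)\le2\beta\,\mathrm{vol}(d)$, and Lemma 9 applies. ∎

We now prove Lemma 3. Write $K:=K(\mathrm{vol}(d))$.

**The critical radius is 1-Lipschitz.** Suppose that $s:=r(x)-d(x,x')>r(x')$. Then $B(x',s)\subseteq B(x,r(x))$, so $s^2b(x',s)\le1$. This contradicts the maximality of $r(x')$.

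**The sum of squared radii.** Almost all the points of a critical ball may lie near its boundary. A tent function on such a ball has too small a norm, so we first move to a radius at which this does not happen. Consider the condition
$$b(x,s)\le4s^2/r(x)^4.\tag{3}$$
It holds at $s=r(x)/2$. It fails for all small $s$, because $b\ge1$. Let $s_x$ be the smallest number of the form $4^{-j}r(x)/2$, with integer $j\ge0$, that satisfies (3). Then (3) fails at $s_x/4$.

Put
$$h_x:=\big(s_x/2-d(x,\cdot)\big)_+,\qquad\alpha_x:=r(x)^2\,b(x,s_x)\le1.$$
Since $h_x\ge s_x/4$ on $B(x,s_x/4)$,
$$\|h_x\|\ge\frac{s_x}4\sqrt{b(x,s_x/4)}\ge\frac{s_x^2}{8r(x)^2}\ge\frac{\alpha_x}{32}.$$
The second inequality uses the failure of (3) at $s_x/4$. The third uses (3) at $s_x$.

Now repeatedly select an uncovered vertex $x$ with the largest $s_x$, and declare $B(x,s_x)$ covered. Let $X$ be the set of selected vertices once all of $V$ is covered. If $x'$ is selected after $x$, then $d(x,x')\ge s_x\ge(s_x+s_{x'})/2$. So the functions $h_x$, $x\in X$, have disjoint supports, and Lemma 10 gives $\sum_{x\in X}\alpha_x\le128K$.

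Every $v\in B(x,s_x)$ has $r(v)\le r(x)+s_x\le\frac32r(x)$. Therefore
$$\sum_{v\in V}r(v)^2\le\frac94\sum_{x\in X}r(x)^2\,b(x,s_x)\le288K.$$

**The net.** Scan the vertices in increasing order of $r$. Add $x$ to $Z$ if $B(x,3r(x))$ is disjoint from $B(z,3r(z))$ for every $z$ already in $Z$. Then $d(x,Z)\le6r(x)$ for all $x$, which gives $\sum_xd(x,Z)^2\le c_0K$.

For $z\in Z$, the tent $(3r(z)-d(z,\cdot))_+$ is at least $r(z)$ on $B(z,2r(z))$. By the maximality of $r(z)$, this ball has more than $1/(4r(z)^2)$ points. So the tent has norm at least $1/2$. The tents have disjoint supports, and Lemma 10 with $\alpha_z=1$ and $\beta=2$ gives $|Z|\le8K$. ∎

## D Proof of Proposition 4

Write $K:=K(C)$. We first build a hierarchy that is good for one metric.

**Lemma 11.** *Given $d$ with $\mathrm{vol}(d)\le C$, one can find in polynomial time a hierarchy with at most $8K$ roots such that*
$$\sum_{u\text{ non-root}}\sqrt{|I_u|}\;d(z_u,z_{\mathrm{parent}(u)})\le\Lambda:=24\sqrt{2c_0}\,K\lceil\log_{16}n\rceil .$$

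*Proof.* Let $J:=\lceil\log_{16}n\rceil$. For $0\le j<J$, let $Z_j$ be the net that Lemma 3 gives for the pseudometric $16^jd$. Let $Z_J:=V$, and put $Q:=\sqrt{2c_0K}$. Then $|Z_0|\le8K$, and by (2), for all $j\le J$,
$$|Z_j|\le16^{j+1}K,\qquad\delta_j:=\Big(\sum_xd(x,Z_j)^2\Big)^{1/2}\le4^{-j}Q .$$

Level $j$ of the forest has one node for each $z\in Z_j$, anchored at $z$. The parent of a node at level $j+1$ is a node at level $j$ whose anchor is nearest to its own. Delete the nodes that have no descendant at level $J$.

Let $\pi_j(x)$ be the anchor of the level-$j$ ancestor of the leaf $x$. Put
$$e_j^2:=\sum_xd(x,\pi_j(x))^2,\qquad g_j^2:=\sum_xd(\pi_{j+1}(x),\pi_j(x))^2 .$$
By the choice of parents,
$$d(\pi_{j+1}(x),\pi_j(x))\le d(\pi_{j+1}(x),x)+d(x,Z_j).$$
Hence $g_j\le e_{j+1}+\delta_j$ and $e_j\le e_{j+1}+g_j\le2e_{j+1}+\delta_j$. Since $e_J=0$, downward induction gives $e_j\le2\cdot4^{-j}Q$. It follows that $g_j\le\frac32\,4^{-j}Q$.

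By Cauchy–Schwarz, the nodes at level $j+1$ contribute at most
$$\sqrt{|Z_{j+1}|}\;g_j\le24\,Q\sqrt K$$
to the sum in the lemma. Summing over the $J$ non-root levels gives $\Lambda$. ∎

We now combine hierarchies by reweighting the edges. For a distribution $p$ on $E$, give edge $e$ the length $Cp_e/w_e$, and let $d$ be the shortest-path metric. Then $\mathrm{vol}(d)\le C$. Take the hierarchy $H$ of Lemma 11. For each non-root node $u$, fix a shortest path $P_u$ in $\mathcal G$ from $z_u$ to $z_{\mathrm{parent}(u)}$. Define
$$\mathrm{load}_H(e):=\frac C{w_e}\sum_{u:\,e\in P_u}\sqrt{|I_u|}.$$
Lemma 11 says that $\sum_ep_e\,\mathrm{load}_H(e)\le\Lambda$. The triangle inequality along the paths gives, for every $f$,
$$\|f\|_H\le\frac1C\sum_e\mathrm{load}_H(e)\,|(Df)_e|.\tag{4}$$

Start with $L_e=0$ for all $e$. In round $i$, let $p_e\propto\exp(L_e)$, and construct $H_i$ as above. If all its loads are zero, output $H_i$ alone. Otherwise let $\gamma_i:=1/\max_e\mathrm{load}_{H_i}(e)$, and add $\gamma_i\,\mathrm{load}_{H_i}(e)$ to each $L_e$. Stop as soon as $\max_eL_e\ge1+2\ln|E|$. Each round raises some $L_e$ by $1$, so there are $O(|E|\log n)$ rounds.

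Because $\exp(s)\le1+2s$ on $[0,1]$, round $i$ multiplies $\sum_e\exp(L_e)$ by at most $1+2\gamma_i\Lambda$. With $\Gamma:=\sum_i\gamma_i$, we obtain
$$\max_eL_e\le\ln|E|+2\Lambda\Gamma .$$
By the stopping rule, $\ln|E|\le\frac12\max_eL_e$, and so $\max_eL_e\le4\Lambda\Gamma$.

Choose $H_i$ with probability $\gamma_i/\Gamma$. Every edge then has expected load at most $4\Lambda$. By (4), $\mathbb E\|f\|_H\le4\Lambda$ whenever $\mathrm{TV}(f)\le C$. ∎

## E Proof of Theorem 5

Fix the sequence of trials, and regard the labels as a vector $y\in[0,1]^V$. Fix $f$ with $\mathrm{TV}(f)\le C$, and let $H$ be a hierarchy whose spine is used in the basis.

If $g$ is piecewise constant on this spine with $s$ pieces, then Proposition 2 gives
$$\sum_t(\hat y_t-y_t)^2\le\|y-g\|^2+sR.\tag{5}$$
For basis $\mathcal F$ we can take $R=O(\log n)$. For basis $\mathcal B$ we can take $R=O(\log^2n)$, because every interval is a disjoint union of at most $2\lceil\log_2n\rceil$ members of $\mathcal B$.

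We apply (5) to a random $g$, which is used only in the analysis. Let $\theta_u:=|\Delta_u|\sqrt{|I_u|}$ and $q_u:=\min\{1,\theta_u/\sqrt R\}$. In (1), keep all root terms. Keep each non-root term independently with probability $q_u$, and divide it by $q_u$ if it is kept. Call the resulting sum $g$.

Since $\mathbb Eg=f$, the cross term vanishes whatever the labels are, and
$$\mathbb E\|y-g\|^2-\|y-f\|^2=\sum_{u:\,\theta_u>0}\theta_u^2\Big(\frac1{q_u}-1\Big)\le\sqrt R\,\|f\|_H .$$
Each kept non-root term adds at most two breakpoints on the spine. So $\mathbb Es\le8K(C)+2\|f\|_H/\sqrt R$. Taking expectations in (5),
$$\sum_t(\hat y_t-y_t)^2-\|y-f\|^2\le8K(C)\,R+3\sqrt R\,\|f\|_H.\tag{6}$$

For basis $\mathcal F$, Proposition 4 shows that some $H$ in the support has $\|f\|_H=O(K(C)\log n)$. Substituting it in (6) proves part 1. For basis $\mathcal B$, the sequence is fixed in advance, so the best comparator $f$ does not depend on $H$. Averaging (6) over $H$ proves part 2.

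Finally, suppose that the graph is unweighted and $C$ is unknown. Pool the bases for the $O(\log n)$ radii $2^j/\sqrt n$, $j\ge0$, up to the first that exceeds $|E|$. This changes $R$ by at most a constant factor. Smaller radii are covered because $K(1/\sqrt n)=1$. Larger radii are covered because clipping $f$ to $[0,1]$ does not increase its loss and makes $\mathrm{TV}(f)\le|E|$. Radii in between are covered because $K(2C)\le4K(C)$ by (2). ∎

## F Proof of Proposition 6

Let $k:=2304\,K(C)$. Let $p$ be a distribution on $E$ with positive entries, and let $P:=\mathrm{diag}(p)$. The Laplacian $L:=D^\top P^{-1}D$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $\psi_1,\dots,\psi_n$.

**Lemma 12.** *For every such $p$ and every $i>k$, we have $\lambda_i\ge iC^2/k^2$.*

*Proof.* Let $F(x):=(\psi_1(x),\dots,\psi_i(x))$, which is nonzero because $\psi_1$ is constant. Let $d(x,v):=\|F(x)-F(v)\|$. By Cauchy–Schwarz,
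$$\mathrm{vol}(d)^2\le\sum_{e=(u,v)}\frac{w_e^2\,d(u,v)^2}{p_e}=\sum_{j\le i}\lambda_j\le i\lambda_i .$$

Orthonormality gives $\sum_v\langle F(v),F(x)/\|F(x)\|\rangle^2=1$. Each $v\in B(x,\|F(x)\|/2)$ contributes at least $\|F(x)\|^2/4$ to this sum. Hence $r(x)\ge\|F(x)\|/2$.

Since $\sum_x\|F(x)\|^2=i$, Lemma 3 and (2) give
$$i\le4\cdot288\,K\big(\sqrt{i\lambda_i}\big)\le k\max\big\{1,\sqrt{i\lambda_i}/C\big\}.$$
For $i>k$ the maximum must be its second term, and the claim follows. ∎

Consider the convex set $\mathcal M:=\{X\in\mathbb R^{V\times E}:\|I-XD\|_F^2\le k\}$, and write $X_e$ for the columns of $X$. Given a positive $p$, let
$$X:=\sum_{i>k}\lambda_i^{-1}\psi_i\psi_i^\top D^\top P^{-1}.$$
Then $I-XD$ is an orthogonal projection of rank at most $k$, so $X\in\mathcal M$. By Lemma 12,
$$\sum_ep_e\|X_e\|^2=\mathrm{tr}(XPX^\top)=\sum_{i>k}\frac1{\lambda_i}\le\frac{k^2}{C^2}\ln n .$$
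If $p$ has zero entries, apply this to the average of $p$ and the uniform distribution, which loses a factor $2$.

The function $\sum_ep_e\|X_e\|^2$ is convex in $X$ and linear in $p$, and the simplex is compact. By the minimax theorem, a single $X\in\mathcal M$ has $\max_e\|X_e\|\le2k\sqrt{\ln n}/C$. Consequently the convex program
$$\min_X\ \|I-XD\|_F^2+\frac C{\sqrt{\ln n}}\max_e\|X_e\|$$
has value at most $3k$. This program does not involve $k$. Solve it to additive error $1$, obtaining an $X$ of value at most $4k$.

The matrix $I-XD$ has at most $16k$ singular values larger than $1/2$. So we can write $I-XD=M_1+M_2$, with $\mathrm{rank}\,M_1\le16k$ and $\|M_2\|_{\mathrm{op}}\le1/2$. Let $N:=(I-M_2)^{-1}$. Then $\|N\|_{\mathrm{op}}\le2$ and
$$I=NM_1+NXD.$$
Let $\Pi$ be the orthogonal projection onto the range of $NM_1$, and set $A:=(I-\Pi)NX$. Multiplying the last display by $I-\Pi$ gives $I-\Pi=AD$. Also $\Pi A=0$, and $\|a_e\|\le2\|X_e\|\le8k\sqrt{\ln n}/C$. ∎

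## G Proof of Theorem 7

Take $\Pi$ and $A$ from Proposition 6, and let $\rho:=\max_e\|a_e\|$. Since $|E|\le n^2$,
$$C\rho\sqrt{\ln(2|E|)}=O(K(C)\log n).\tag{7}$$

**The fused lasso.** Rescale so that $\sigma=1$, and let $h:=\hat f-f$. The estimate $\hat f$ is the projection of $y$ onto a closed convex set containing $f$, so $\|h\|^2\le\langle\xi,h\rangle$. Also $h=\Pi h+ADh$ and $\|Dh\|_1\le2C$. Therefore
$$\|h\|^2\le\tfrac12\|\Pi\xi\|^2+\tfrac12\|h\|^2+2C\max_e|\langle\xi,a_e\rangle| .$$
Taking expectations gives
$$\mathbb E\|h\|^2\le\mathrm{rank}\,\Pi+4C\rho\sqrt{2\ln(2|E|)}.$$
Together with (7), this proves part 2.

**The online learner.** We remove the range of $\Pi$ by the sequential whitening familiar from online ridge regression. What remains is linear prediction over an $\ell_1$ ball.

Index the vertices in the order in which they are queried. Let $W$ be the inverse of the lower-triangular Cholesky factor of $I+n\Pi$, so that $W^\top W=(I+n\Pi)^{-1}\preceq I$. The first $t$ rows of $W$ depend only on $v_1,\dots,v_t$. The diagonal entries $W_{tt}$ lie in $(0,1]$, and
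$$\sum_t\ln W_{tt}^{-2}=\ln\det(I+n\Pi)=\mathrm{rank}\,\Pi\cdot\ln(1+n).\tag{8}$$

Write $\tilde y_t:=(Wy)_t=W_{tt}(y_t-\mu_t)$, and let $x_t\in\mathbb R^E$ be row $t$ of $WA$. Both $\mu_t$ and $x_t$ are known before $y_t$ is revealed. For every $e$ we have $\sum_tx_{t,e}^2\le\rho^2$. Since $ADf=(I-\Pi)f$, every $f$ satisfies
$$\sum_t(\tilde y_t-\langle x_t,Df\rangle)^2=\|(I-\Pi)(y-f)\|^2+\frac{\|\Pi y\|^2}{1+n}\le\|y-f\|^2+1.\tag{9}$$

The learner forms a prediction $q_t$ of $\tilde y_t$, as specified below. It outputs $\mu_t+q_t/W_{tt}$, clipped to $[0,1]$. Let $\ell(s):=s^2$ for $|s|\le1$, and $\ell(s):=2|s|-1$ otherwise. This function is convex and $2$-Lipschitz, and $\min\{1,s^2\}\le\ell(s)\le s^2$. We have
$$(\hat y_t-y_t)^2\le W_{tt}^2(\hat y_t-y_t)^2+1-W_{tt}^2\le\ell(q_t-\tilde y_t)+\ln W_{tt}^{-2}.\tag{10}$$
Let $g_t:=\ell'(q_t-\tilde y_t)\in[-2,2]$. Combining (8), (9), (10) and the convexity of $\ell$,
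$$\sum_t(\hat y_t-y_t)^2-\|y-f\|^2\le1+\mathrm{rank}\,\Pi\cdot\ln(1+n)+\sum_tg_t\big(q_t-\langle x_t,Df\rangle\big).\tag{11}$$

It remains to choose $q_t$. If $\rho=0$, take $q_t=0$. Otherwise we use the Prod algorithm [3]. Let $j$ range over the $2|E|$ signed edges, with features $u_{t,j}:=\pm x_{t,e}/\rho$, so that $\sum_tu_{t,j}^2\le1$. Let $\eta:=\sqrt{\ln(2|E|)}$. Set $\bar u_{t,j}:=u_{t,j}$ if $|u_{t,j}|\le1/(4\eta)$, and $\bar u_{t,j}:=0$ otherwise. Predict
$$q_t:=C\rho\sum_jp_{t,j}\bar u_{t,j},\qquad p_{t,j}\propto\prod_{s<t}(1-\eta g_s\bar u_{s,j}),\qquad\sum_jp_{t,j}=1 .$$

Here $|\eta g_t\bar u_{t,j}|\le1/2$, and $-z-z^2\le\ln(1-z)\le-z$ for $|z|\le1/2$. Comparing the total unnormalized weight with the weight of a single index $j$ gives
$$\frac1{C\rho}\sum_tg_tq_t\le\sum_tg_t\bar u_{t,j}+\frac{\ln(2|E|)}\eta+\eta\sum_tg_t^2\bar u_{t,j}^2\le\sum_tg_t\bar u_{t,j}+5\eta .$$
Since $|u_{t,j}-\bar u_{t,j}|\le4\eta\,u_{t,j}^2$, replacing $\bar u$ by $u$ on the right adds at most $8\eta$.

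If $\|Df\|_1\le C$, then
$$\sum_tg_t\langle x_t,Df\rangle\ge C\rho\min_j\sum_tg_tu_{t,j}.$$
So the last sum in (11) is at most $13\,C\rho\,\eta$. By (7) and the bound on $\mathrm{rank}\,\Pi$, the regret is $O(K(C)\log n)$. This proves part 1. ∎
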